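\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\act}[1]{\mathsf{#1}}

\title{The Realizability Problem for Memoryless Epsilon Equilibria\\ in Multiplayer Reachability Games Is $\exists\mathbb{R}$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of deciding whether a probabilistic reachability game has a memoryless $\eps$-equilibrium that meets given payoff constraints exactly. Rajasekaran, Raskin and Vardi placed it in $\ER$ and left its complexity open. We prove that it is $\ER$-complete for every fixed rational $\eps\in(0,1)$, already for two-player turn-based acyclic games. Without payoff constraints, concurrent multiplayer games have a threshold $\eps^*\in[\frac14,\frac12]$: the problem is $\ER$-complete for every fixed rational $\eps\in(0,\eps^*)$, and every game has a memoryless $\eps$-equilibrium when $\eps>\eps^*$ or $\eps=\frac12$. For $0<\eps\le\frac1{2400}$, the unconstrained problem is hard already for two-player turn-based games. In each of the hard cases, an $\eps$-equilibrium can be forced to use probabilities that are not expressible by radicals.
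\end{abstract}

\section{Introduction}\label{sec:intro}

A system of autonomous components is often modeled as a game on a finite state space, with one player per component. The stable behaviors of the system are then the equilibria of the game, and the \emph{realizability} problem asks whether there is a stable behavior with acceptable payoffs. Memoryless equilibria are of particular interest, since they are described by one probability per player, state and action. Even so, these probabilities may be awkward numbers. Exact Nash equilibria can be irrational~\cite{Nash51}, and realizability of memoryless Nash equilibria is complete for $\ER$, the class defined by the existential theory of the reals~\cite{HS20}.

The usual remedy is to settle for an $\eps$-equilibrium, in which no player can gain more than $\eps$ by deviating. Rajasekaran, Raskin and Vardi~\cite{RRV26} recently examined both concepts in concurrent games with reachability goals. They proved NP-completeness when the probabilities have a bounded number of bits, over $\mathbb{Q}$ or over a radical extension with a given basis, and an $\ER$ upper bound when the probabilities are arbitrary reals. They left two questions about $\eps$-equilibria over $\mathbb{R}$. The first, which they single out as their main open problem, is whether the $\ER$ bound is tight, or whether short probabilities suffice and put the problem in NP. The second is whether the problem becomes trivial once the payoff constraints are dropped. This paper addresses both.

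First, we show that the bound is tight. For \emph{every} fixed rational $\eps\in(0,1)$, realizability of memoryless $\eps$-equilibria is $\ER$-complete, even for two-player turn-based acyclic games with a single lower bound on one payoff (Theorem~\ref{thm:main}). The reduction turns the tolerance into a resource. One player has already used up the whole tolerance, and so reacts to the smallest inconsistency in a computation. The other player carries out that computation, and has so little at stake that any choice of probabilities is acceptable.

Second, we drop the constraints and find a threshold. There is a constant $\eps^*$ between $\frac14$ and $\frac12$ such that the unconstrained problem for concurrent games is $\ER$-complete for each fixed rational $\eps\in(0,\eps^*)$, with a number of players that depends only on $\eps$, and is trivial for each $\eps>\eps^*$ (Theorem~\ref{thm:threshold}). We do not determine $\eps^*$ exactly. Its upper bound comes from an existence theorem: every concurrent reachability game, with any number of players, has a memoryless $\frac12$-equilibrium. For $0<\eps\le\frac1{2400}$, hardness without constraints holds for two-player turn-based games (Theorem~\ref{thm:twofree}). To prove this we construct a two-player turn-based reachability game that has no memoryless equilibrium, which answers a question of Hansen and Raskin~\cite{HR19}.

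Finally, our reductions preserve solutions, and so they have numerical consequences that need no complexity assumption. In each of the hard settings above, any prescribed real algebraic number can be made necessary for an $\eps$-equilibrium. There are also instances that require exponentially many bits, and instances that require a field of exponential degree (Theorem~\ref{thm:fields}).

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{RRV26}.

\begin{definition}[Game]
A game is a tuple $\GG=\langle Q,q_0,\Pi,A,\delta,(R_i)_{i\in\Pi}\rangle$. Here $Q$, $\Pi$ and $A$ are finite non-empty sets of states, players and actions, $q_0\in Q$ is the initial state, $\delta:Q\times A^{\Pi}\to\mathsf{Dist}(Q)$ is a transition function with rational probabilities, and $R_i\subseteq Q$ is the goal of Player~$i$.
\end{definition}

In each round the players pick actions simultaneously and independently, and the next state is drawn according to $\delta$. Player~$i$ receives $1$ if $R_i$ is ever visited, and $0$ otherwise. The function $\delta$ is given as a \emph{compressible table}. For each state, the table lists pairwise disjoint patterns in $(A\cup\{\ast\})^{\Pi}$, where $\ast$ matches every action, and has a default row for the unmatched joint actions. Each row carries a distribution written in binary.

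A strategy is a map $Q^*\to\mathsf{Dist}(A)$, and it is \emph{memoryless} if it depends only on the current state. Throughout, a \emph{profile} is a tuple $\pi=(\pi_i)_{i\in\Pi}$ of memoryless strategies with real probabilities.

\begin{definition}[Regret and $\eps$-Equilibrium]
Fix a profile $\pi$. The \emph{compliance probability} $\rho_i(q)$ is the probability of visiting $R_i$ from $q$ under $\pi$. The \emph{deviation probability} $\beta_i(q)$ is the supremum of this probability when $\pi_i$ is replaced by an arbitrary strategy. The \emph{regret} is $\reg_i(q)=\beta_i(q)-\rho_i(q)\ge0$. We omit $q$ when $q=q_0$. The profile is an \emph{$\eps$-equilibrium} if $\reg_i\le\eps$ for all $i$, and a \emph{Nash equilibrium} if this holds with $\eps=0$.
\end{definition}

When a game $\HH$ is used as a part of a larger game, $\rho_i(\HH)$, $\beta_i(\HH)$ and $\reg_i(\HH)$ denote the values at the initial state of $\HH$.

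\begin{definition}[$\eps$-Equilibrium Realizability over $\mathbb{R}$]
An instance is a game $\GG$ together with a constraint set $C$, which gives a rational interval $[l_i,u_i]$ for each player. A \emph{solution} is a memoryless $\eps$-equilibrium with $l_i\le\rho_i\le u_i$ for all $i$. The problem is to decide whether a solution exists. The instance is \emph{unconstrained} if every interval is $[0,1]$.
\end{definition}

In~\cite{RRV26} the number $\eps$ is part of the input. Our upper bound allows this, and our lower bounds hold for fixed $\eps$.

\begin{remark}[Conventions]
A state \emph{belongs} to a player if only that player's action affects the transition, and it is a \emph{chance state} if no action does. A game is \emph{turn-based} if all its states are of these two kinds. It is \emph{acyclic} if its only cycles are loops at absorbing states. If we list fewer than $|A|$ actions for a player at a state, the remaining action names duplicate the last one listed. A \emph{terminal} paying rational amounts $a_i\in[0,1]$ is a chance state that moves to an absorbing state, chosen so that it lies in $R_i$ with probability $a_i$. With two players we write $[a_1,a_2]$ for such a terminal. Unless we say otherwise, goals are reached only through terminals.
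\end{remark}

The class $\ER$ consists of the problems that reduce in polynomial time to the truth of existential sentences over the ordered field $\mathbb{R}$. It lies between NP and PSPACE; see~\cite{SS17}.

\section{Prior Work}\label{sec:prior}

Ummels and Wojtczak~\cite{UW11} showed that constrained existence of memoryless Nash equilibria in turn-based stochastic games is NP-hard, and approached it from above through the existential theory of the reals. Hansen and S{\o}lvsten~\cite{HS20} proved $\ER$-hardness for acyclic turn-based games with seven players. Following earlier work of Ummels, they also removed the constraints by attaching a game that has no memoryless equilibrium. We borrow this idea from them, along with the representation of variables by action probabilities and of products by consecutive moves. Their gadgets are analyzed for exact best responses, and it is observed in~\cite{RRV26} that the construction does not readily carry over to $\eps$-equilibria. The lower bound that~\cite{RRV26} gives for $\eps$-equilibria is NP-hardness, with an unbounded number of players.

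Asadi, Brice, Chatterjee and Thejaswini~\cite{ABCT25} study a \emph{promise} problem in turn-based games. It asks one to separate games with an exact constrained memoryless Nash equilibrium from games in which no memoryless $\eps$-equilibrium meets the constraints even up to $\eps$. They show that it is NP-hard and lies in $\mathrm{NP}^{\mathrm{NP}}$, and that exact equilibria may need doubly exponentially small probabilities. Approximate constrained existence in stopping games is studied in~\cite{BHT26}. For zero-sum concurrent games, approximating the value was recently placed in TFNP~\cite{AC26} and then in polynomial time~\cite{ACIT26}. These approximation results all permit an error in the answer, which the realizability problem of~\cite{RRV26} does not.

Concerning existence, Flesch, Thuijsman and Vrieze~\cite{FTV96} and Simon~\cite{Simon06} gave recursive games with non-negative payoffs, with three and two players respectively, that have no memoryless $\eps$-equilibrium for small $\eps$. As Hansen and Raskin~\cite{HR19} point out, these can be written as concurrent reachability games. Thus the unconstrained problem was already known to have negative instances for small $\eps$. Turn-based games without memoryless Nash equilibria were known for three players with reachability goals~\cite{BG03,KFSV09} and for two players with safety goals~\cite{HR19}. The case of two players with reachability goals is posed as a question in~\cite[Section~3]{HR19}. We know of no earlier $\ER$-hardness result for memoryless $\eps$-equilibria with constant $\eps$, and of no earlier constant $\eps<1$ for which they were proved to exist in all reachability games.

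\section{General Constructions and Techniques}\label{sec:general}

This section gives the upper bound shared by all our completeness results, and the common form of our reductions.

\subsection{The Upper Bound}

A profile $\pi$ turns $\GG$ into a Markov chain, whose transition probabilities we denote by $E(q,q')$. Fixing all strategies but that of Player~$i$ gives a Markov decision process, whose transition probabilities we denote by $h_i(q,a,q')$. We use two standard facts~\cite[Chapter~10]{BK08}.

\begin{observation}\label{obs:standard}
\begin{enumerate}
\item $\rho_i(\cdot)$ is the only function $X$ that equals $1$ on $R_i$, equals $0$ at the states from which the chain cannot reach $R_i$, and satisfies $X(q)=\sum_{q'}E(q,q')X(q')$ elsewhere.
\item $\beta_i(\cdot)$ is the least non-negative function $Y$ that equals $1$ on $R_i$ and satisfies $Y(q)\ge\max_a\sum_{q'}h_i(q,a,q')Y(q')$ for all $q\notin R_i$. It satisfies these inequalities with equality.
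\end{enumerate}
\end{observation}

The next bound is the $\eps$-equilibrium part of~\cite[Theorem~8.2]{RRV26}. That case is treated only briefly there, so we give a proof.

\begin{lemma}\label{lem:upper}
The $\eps$-Equilibrium Realizability problem over $\mathbb{R}$ is in $\ER$, also when $\eps$ is part of the input.
\end{lemma}

\begin{proof}
Quantify existentially over a profile $\pi$. The probability of a pattern is a product of entries of $\pi$, and the probability of the default row is $1$ minus the sum of these products. Hence $E$ and $h_i$ are arithmetic expressions of polynomial size in $\pi$. Quantify also over reals $X_i(q),Y_i(q),Z_i(q)$. Require $Y_i$ to be non-negative and to satisfy the conditions in Observation~\ref{obs:standard}(2). Require $X_i=1$ on $R_i$ and, for $q\notin R_i$, both $X_i(q)=\sum_{q'}E(q,q')X_i(q')$ and
\[
X_i(q)=0\ \vee\ \bigvee_{q'}\bigl(E(q,q')>0\wedge X_i(q')\ne0\wedge Z_i(q')<Z_i(q)\bigr).
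\]
Finally require $Y_i(q_0)\le X_i(q_0)+\eps$ and $l_i\le X_i(q_0)\le u_i$.

Suppose the sentence holds. From a state with $X_i\ne0$, the displayed condition yields a path of the chain along which $Z_i$ decreases, and such a path can only stop in $R_i$. So $X_i$ vanishes wherever $R_i$ is unreachable, and $X_i=\rho_i$. Since $Y_i\ge\beta_i$, the profile is a solution. Conversely, given a solution, take $X_i=\rho_i$ and $Y_i=\beta_i$, and let $Z_i(q)$ be the distance from $q$ to $R_i$ in the chain whenever it is finite.
\end{proof}

\subsection{Encoding a Polynomial}

Call $F\in\mathbb{Z}[x_1,\dots,x_n]$ \emph{admissible} if it is non-constant and non-negative on $[0,1]^n$. It is given as a list of terms $a\,x_{j_1}\cdots x_{j_d}$, with repeated variables written out. By a \emph{zero} of $F$ we always mean a zero in $[0,1]^n$.

Hansen and S{\o}lvsten~\cite[Proposition~1]{HS20} show that it is $\ER$-complete to decide whether homogeneous quadratic integer polynomials $f_1,\dots,f_k$ have a common root with $x\ge0$ and $\sum_jx_j=1$. Such roots are exactly the zeros of the admissible polynomial $f_1^2+\dots+f_k^2+(\sum_jx_j-1)^2$. Hence it is $\ER$-hard to decide whether an admissible polynomial has a zero.

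\begin{definition}[Encoding]\label{def:encoding}
Consider an instance with distinguished states $v_1,\dots,v_n$ that belong to Player~2. For a profile $\pi$, let $x(\pi)_j$ be the probability that Player~2 chooses the action $\act{1}$ at $v_j$. The instance \emph{encodes} $F$, for a given $\eps$, if
\begin{enumerate}
\item every solution $\pi$ satisfies $F(x(\pi))=0$, and
\item for every zero $x$ of $F$ there is a solution $\pi$ with $x(\pi)=x$ whose probabilities are all among the numbers $0$, $1$, $x_j$ and $1-x_j$.
\end{enumerate}
\end{definition}

To prove $\ER$-hardness for a class of instances, it is therefore enough to encode every admissible polynomial within that class in polynomial time.

\section{The Setting with Payoff Constraints}\label{sec:constrained}

Fix a rational $\eps\in(0,1)$ and an admissible polynomial $F$, and put
\[
\theta=\frac{1-\eps}2,\qquad L=\frac{1+\eps}2=\eps+\theta .
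\]
We build a two-player game $\HH_F$. Player~2 chooses a value for each variable and, separately, a value for each occurrence of a variable. Player~1 can profit from any mismatch between the two. When there is no mismatch, the payoff of Player~2 measures $-F$.

\subsection{The Game $\HH_F$}

It is convenient to center payoffs at $\frac12$. For $w,z\in[-1,1]$ we write $\langle w,z\rangle$ for the terminal $[\frac{1+w}2,\frac{1+z}2]$. Given a profile, we put $w(q)=2\rho_1(q)-1$ and $z(q)=2\rho_2(q)-1$.

\paragraph{Variables.} For each $j$ there is a state $v_j$ of Player~2. The action $\act1$ leads to $\langle-1,0\rangle$ and the action $\act0$ leads to $\langle0,0\rangle$.

\paragraph{Chains.} A \emph{chain} with coefficient $\gamma\in[-1,1]$ and word $j_1\dots j_d$, where $d\ge0$, consists of fresh \emph{checkpoints} $c_0,\dots,c_d$ and fresh \emph{gates} $g_1,\dots,g_d$.
\begin{itemize}
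\item $c_0$ is a terminal $\langle0,\gamma\rangle$.
\item $g_k$ belongs to Player~2. The action $\act1$ leads to $c_{k-1}$ or to $\langle1,0\rangle$, with probability $\frac12$ each. The action $\act0$ leads to $\langle0,0\rangle$.
\item For $k\ge1$, $c_k$ is a chance state. It leads to $g_k$ with probability $\frac23$ and to $v_{j_k}$ with probability $\frac13$.
\end{itemize}
Write $x=x(\pi)$, and let $p_k$ be the probability of $\act1$ at $g_k$. Then $w(c_0)=0$, and
\begin{equation}\label{eq:chain}
3w(c_k)=p_k\bigl(1+w(c_{k-1})\bigr)-x_{j_k}\quad(k\ge1),\qquad z(c_k)=\gamma\,3^{-k}p_1\cdots p_k\quad(k\ge0).
\end{equation}

For each term $a\,x_{j_1}\cdots x_{j_d}$ of $F$, we create a chain with word $j_1\dots j_d$ and coefficient $-3^d\kappa a$. If $d\ge1$, we also create a chain with word $j_1\dots j_{d-1}$ and the opposite coefficient $3^d\kappa a$. The scale $\kappa$ is fixed as follows. Let $S$ be the set of all checkpoints and let $N=|S|$. Let $D$ be the degree of $F$ and let $B$ be the largest absolute value of a coefficient. Put
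\[
\zeta=\frac{\eps}{6N},\qquad \kappa=\frac{\zeta}{3^DB}.
\]
Every chain then has $|\gamma|\le\zeta$.

\paragraph{The initial state.} The state $q_0$ belongs to Player~1. For each $c\in S$, the action $\act{test}_c$ leads to $[1,0]$ with probability $\eps$ and to $c$ with probability $1-\eps$. The action $\act{pass}$ leads to $[0,1]$ with probability $\eps$ and to a uniformly random checkpoint with probability $1-\eps$.

The game $\HH_F$ is turn-based and acyclic, and it can be built in polynomial time.

\subsection{Analysis}

Let $\bar w$ and $\bar z$ be the averages of $w$ and $z$ over $S$, and let $\Delta=\max_{c\in S}w(c)-\bar w\ge0$. The first lemma says that $\Delta$ controls the error in the evaluation of $F$.

\begin{lemma}\label{lem:error}
Every profile satisfies $\bigl|\bar z+\frac{\kappa}{N}F(x)\bigr|\le\frac{\Delta}{4}$.
\end{lemma}

\begin{proof}
We have $N\Delta=\sum_{c\in S}(\max_Sw-w(c))\ge\max_Sw-\min_Sw$. Some checkpoint has $w=0$, so $|w(c)|\le N\Delta$ for all $c\in S$. By~\eqref{eq:chain}, each gate satisfies
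\[
|p_k-x_{j_k}|=|3w(c_k)-p_kw(c_{k-1})|\le4N\Delta .
\]
Define $z^\circ(c_k)=\gamma\,3^{-k}x_{j_1}\cdots x_{j_k}$. All the $p_k$ and $x_j$ lie in $[0,1]$, and $k3^{-k}\le\frac13$. Therefore
\[
|z(c_k)-z^\circ(c_k)|\le\zeta\cdot k3^{-k}\cdot4N\Delta\le\tfrac29\eps\Delta\le\tfrac14\Delta .
\]
Now sum $z^\circ$ over the chains of one term $a\,x_{j_1}\cdots x_{j_d}$. Everything cancels except the last checkpoint of the first chain, which contributes $-\kappa a\,x_{j_1}\cdots x_{j_d}$. So the average of $z^\circ$ over $S$ is $-\frac\kappa NF(x)$.
\end{proof}

The next lemma holds for all profiles, whether or not they are equilibria. This is what will allow us to remove the constraints in Section~\ref{sec:free}.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item Every profile $\pi$ of $\HH_F$ satisfies
\[
\reg_1+2(L-\rho_2)\ge\eps,
\]
and equality implies $F(x(\pi))=0$.
\item Let $x$ be a zero of $F$. Let $\pi^x$ be the profile in which Player~1 passes, and Player~2 chooses $\act1$ with probability $x_j$ at $v_j$ and with probability $x_{j_k}$ at each gate $g_k$. Then $\rho_1=\theta$, $\reg_1=\eps$, $\rho_2=L$ and $\reg_2\le\eps$.
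\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\tau$ be the total probability of the tests. Player~1 moves only at $q_0$. There $\act{test}_c$ is worth $\eps+\theta(1+w(c))$ and $\act{pass}$ is worth $\theta(1+\bar w)$. Passing therefore loses exactly $\eps+\theta\Delta$ against the best test, so
\[
\reg_1\ge(1-\tau)(\eps+\theta\Delta).
\]
Player~2 obtains $L+\theta\bar z$ after $\act{pass}$, and at most $\theta(1+\zeta)=L-\eps+\theta\zeta$ after a test. Hence
\[
L-\rho_2\ge\tau(\eps-\theta\zeta)-(1-\tau)\theta\bar z .
\]
We add the first inequality to twice the second, and then use $2\theta\zeta\le\frac\eps2$ and Lemma~\ref{lem:error}:
\begin{align*}
\reg_1+2(L-\rho_2)&\ge\eps+\tau(\eps-2\theta\zeta)+(1-\tau)\theta(\Delta-2\bar z)\\
&\ge\eps+\frac{\tau\eps}2+(1-\tau)\theta\Bigl(\frac\Delta2+\frac{2\kappa}NF(x)\Bigr).
\end{align*}
All the terms after the first are non-negative. Equality with $\eps$ forces $\tau=0$, and then $F(x)=0$.

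(2) Induction on~\eqref{eq:chain} gives $w=0$ on $S$. Thus $\Delta=0$, $\rho_1=\theta$ and $\reg_1=\eps$. Lemma~\ref{lem:error} gives $\bar z=0$, so $\rho_2=L$. No terminal reachable from a checkpoint pays Player~2 more than $\frac{1+\zeta}2$. Hence $\beta_2\le L+\theta\zeta\le L+\eps$.
\end{proof}

Here and below, choices that do not affect the transitions are taken to be deterministic. Now impose the single constraint $\rho_2\in[L,1]$. Any solution has $\reg_1+2(L-\rho_2)\le\eps$, so $F(x(\pi))=0$ by part~(1). For each zero $x$, the profile $\pi^x$ is a solution by part~(2). The instance therefore encodes $F$. Together with Lemma~\ref{lem:upper}, this proves our main result.

\begin{theorem}\label{thm:main}
For every fixed rational $\eps\in(0,1)$, the $\eps$-Equilibrium Realizability problem over $\mathbb{R}$ is $\ER$-complete. Hardness holds for two-player turn-based acyclic games whose only payoff constraint is $\rho_2\ge\frac{1+\eps}2$.
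\end{theorem}

\begin{remark}[Multiplicative Tolerance]
The paper~\cite{RRV26} also considers the condition $\beta_i\le(1+\eps')\rho_i$. This version is $\ER$-complete for every fixed rational $\eps'>0$. Take $\eps=\eps'/(2+\eps')$, so that $\eps'\theta=\eps$, and add the constraint $\rho_1\le\theta$. A solution then has $\reg_1\le\eps'\rho_1\le\eps$, so it yields a zero as before. Conversely, $\pi^x$ has $\reg_i\le\eps=\eps'\theta\le\eps'\rho_i$ for both players. In the proof of Lemma~\ref{lem:upper}, only the comparison at $q_0$ changes.
\end{remark}

\section{The Setting without Payoff Constraints}\label{sec:free}

For exact equilibria, a payoff demand can be replaced by an option to leave for a game that has no equilibrium. This is not enough when $\eps>0$. A player may take the option with small probability, which creates little regret there and dilutes the regrets elsewhere. We use Lemma~\ref{lem:key} to show that this trade never pays. We first treat two-player turn-based games, and then identify the range of $\eps$ in which the general problem is hard.

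\subsection{Two-Player Turn-Based Games}

The game $\WW$ has states $s_1,t_1$ that belong to Player~1 and states $s_2,t_2$ that belong to Player~2. Its initial state is a chance state that picks one of these four uniformly. For $\{i,j\}=\{1,2\}$, the moves are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
State & Action & Successor\\
\hline
$s_i$ & $\act{concede}$ & $t_j$\\
$s_i$ & $\act{wait}$ & $s_j$\\
$t_i$ & $\act{settle}$ & a terminal paying $\frac38$ to $i$ and $1$ to $j$\\
$t_i$ & $\act{restart}$ & $s_i$ with probability $\frac12$; otherwise a terminal paying $\frac12$ to $i$ and $0$ to $j$\\
\hline
\end{tabular}
\end{center}
This is a war of attrition. If both players sometimes concede, one of them would do better by waiting. If one player never concedes, the opponent expects so little from a restart that settling is preferable, and then conceding becomes attractive.

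\begin{lemma}\label{lem:W}
Every profile of $\WW$ has $\max(\reg_1,\reg_2)>\frac1{400}$. In particular, $\WW$ has no memoryless Nash equilibrium. Moreover, every profile has $\beta_2\ge\frac3{32}$, with equality if Player~1 always waits and always restarts.
\end{lemma}

\begin{proof}
Suppose that both regrets are at most $\frac1{400}$. The regret at the initial state is the average of the regrets at $s_1,s_2,t_1,t_2$, so each of these is at most $e=\frac1{100}$. Let $p_i$ be the probability that Player~$i$ concedes at $s_i$, and $y_i$ the probability that Player~$i$ settles at $t_i$.

Assume $p_j>0$. If Player~$i$ always waits and always restarts, then a play from $s_1$, $s_2$ or $t_i$ almost surely ends in the terminal that pays $\frac12$ to $i$. So $\beta_i\ge\frac12$ at these three states. Since $\rho_i(t_i)\le\frac38y_i+(1-y_i)\beta_i(t_i)$, we get $e\ge y_i(\frac12-\frac38)$, that is, $y_i\le8e$.

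A play from $s_1$ or $s_2$ can visit $t_i$ only if $p_j>0$. Each visit to $\{t_1,t_2\}$ leads to a terminal with probability at least $\frac12$, so the expected number of such visits is at most $2$. Consequently, a play from $s_1$ or $s_2$ ends in a settlement with probability at most $16e$.

\emph{Case 1: $p_1,p_2>0$.} Then $\rho_1(s_1)+\rho_2(s_1)\ge1-2e$. But the two payoffs sum to $\frac{11}8$ after a settlement and to at most $\frac12$ otherwise. Hence $\rho_1(s_1)+\rho_2(s_1)\le\frac12+14e<1-2e$, a contradiction.

\emph{Case 2: some $p_i$ is zero.} By symmetry, let $p_2=0$. Then $t_1$ is not visited from $s_1$ or $s_2$, so $\rho_2(s_2)\le\frac12$ and $\rho_1(s_1)\le16e$. At $t_1$, restarting thus gives Player~1 at most $\frac14+8e$, whereas settling gives $\frac38$. It follows that $e\ge(1-y_1)(\frac18-8e)$, so $y_1\ge\frac79$. By conceding at $s_2$, Player~2 would obtain at least $\frac79>\frac12+e$, a contradiction.

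For the last claim, $\beta_2(t_2)\ge\frac38$ always holds, so $\beta_2\ge\frac3{32}$. If Player~1 always waits and always restarts, then $\beta_2$ vanishes at $s_1$, $s_2$ and $t_1$, and $\beta_2(t_2)=\max(\frac38,\frac14)=\frac38$.
\end{proof}

\begin{lemma}\label{lem:twofree}
For fixed rational $\eps\in(0,\frac1{2400}]$, every admissible $F$ is encoded by an unconstrained two-player turn-based instance that can be built in polynomial time.
\end{lemma}

\begin{proof}
Let $\WW'$ be the game that moves to $\WW$ or to the terminal $[0,\frac{29}{32}+3\eps]$, with probability $\frac12$ each. By Lemma~\ref{lem:W}, every profile satisfies
\begin{equation}\label{eq:Wprime}
\reg_1(\WW')+2\,\reg_2(\WW')>\tfrac1{800}\ge3\eps,\qquad
\beta_2(\WW')\ge\tfrac{1+3\eps}2=L+\eps .
\end{equation}
The initial state of our instance belongs to Player~2. The action $\act{out}$ leads to $\WW'$, and the action $\act{in}$ leads to $\HH_F$.

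Take an $\eps$-equilibrium $\pi$, and let $\omega$ be the probability of $\act{out}$. We have $\beta_2\ge\beta_2(\WW')\ge\omega\beta_2(\WW')+(1-\omega)(L+\eps)$. Therefore
\begin{align*}
\reg_1&=\omega\,\reg_1(\WW')+(1-\omega)\,\reg_1(\HH_F),\\
\reg_2&\ge\omega\,\reg_2(\WW')+(1-\omega)\bigl(\eps+L-\rho_2(\HH_F)\bigr).
\end{align*}
Since $\reg_1+2\,\reg_2\le3\eps$, it follows that
\[
3\eps\ge\omega\Bigl[\reg_1(\WW')+2\,\reg_2(\WW')\Bigr]+(1-\omega)\Bigl[2\eps+\reg_1(\HH_F)+2\bigl(L-\rho_2(\HH_F)\bigr)\Bigr].
\]
The first bracket exceeds $3\eps$ by~\eqref{eq:Wprime}, and the second is at least $3\eps$ by Lemma~\ref{lem:key}(1). So $\omega=0$ and equality holds in that lemma, which gives $F(x(\pi))=0$.

Conversely, let $x$ be a zero. Let Player~2 choose $\act{in}$, use $\pi^x$ in $\HH_F$, and let both players wait and restart in $\WW$. Then $\reg_1=\eps$ and $\rho_2=L$. Also $\beta_2(\WW')=L+\eps\ge\beta_2(\HH_F)$, so $\reg_2=\eps$.
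\end{proof}

Lemmas~\ref{lem:upper} and~\ref{lem:twofree} give the following.

\begin{theorem}\label{thm:twofree}
For every fixed rational $\eps\in(0,\frac1{2400}]$, it is $\ER$-complete to decide whether a two-player turn-based game has a memoryless $\eps$-equilibrium.
\end{theorem}

\subsection{The Existence Threshold}

We return to concurrent games with any number of players.

\begin{definition}[Existence Threshold]
Let $\eps^*$ be the supremum of the numbers $\eps\ge0$ for which some game has no memoryless $\eps$-equilibrium.
\end{definition}

We first bound $\eps^*$ from above. Reachability payoffs are discontinuous in the profile, so the usual fixed point argument with best responses fails. We ask less of each player: to attain a fixed level whenever it is possible to exceed it. This requirement applies only on an open set of profiles. The device of selecting a response on an open set and allowing everything outside it is due to Gale and Mas-Colell~\cite{GM75}. The work lies in finding a continuous selection, which we obtain from a discount rate that varies with the profile.

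\begin{theorem}\label{thm:half}
Every game has a memoryless profile in which each Player~$i$ satisfies $\rho_i\ge\frac12$ or $\beta_i\le\frac12$. In particular, every game has a memoryless $\frac12$-equilibrium, and $\eps^*\le\frac12$.
\end{theorem}

\begin{proof}
Let $\Sigma_i$ be the compact convex set of memoryless strategies of Player~$i$, and let $\Sigma=\prod_i\Sigma_i$. Fix $i$. For $\pi\in\Sigma$ and $\lambda\in(0,1]$, let $V=V_{\lambda,\pi}$ be the solution of
\[
V(q)=1\quad(q\in R_i),\qquad V(q)=\max_aU(q,a)\quad(q\notin R_i),
\]
where $U(q,a)=(1-\lambda)\sum_{q'}h_i(q,a,q')V(q')$. The right-hand side is a contraction with factor $1-\lambda$ that depends continuously on $(\lambda,\pi)$. So $V$ is unique and continuous in $(\lambda,\pi)$. These are the optimality equations for maximizing the expectation of $(1-\lambda)^T$, where $T$ is the hitting time of $R_i$ and the reward is $0$ if $T=\infty$. Hence $V(q_0)$ is non-increasing in $\lambda$. By monotone convergence, its supremum over $\lambda$ is $\beta_i$.

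Define a strategy $\sigma_{\lambda,\pi}\in\Sigma_i$ as follows. At $q\in R_i$ it is uniform. At $q\notin R_i$ it chooses $a$ with probability proportional to
\[
\max\bigl(0,\ \lambda^2-V(q)+U(q,a)\bigr).
\]
These weights sum to at least $\lambda^2$, so $\sigma_{\lambda,\pi}$ is continuous in $(\lambda,\pi)$. Every action it uses outside $R_i$ satisfies $V(q)\le\lambda^2+U(q,a)$. Let Player~$i$ use $\sigma_{\lambda,\pi}$ while the others follow $\pi$. Iterating the last inequality gives
\begin{equation}\label{eq:guarantee}
V(q_0)\le\lambda^2\sum_{t\ge0}(1-\lambda)^t+\mathbb{E}\bigl[(1-\lambda)^T\bigr]\le\lambda+\mathbb{P}(T<\infty).
\end{equation}

Put $\varphi(\lambda,\pi)=V_{\lambda,\pi}(q_0)-\lambda$. This function is continuous, and it is strictly decreasing in $\lambda$. It is at most $0$ at $\lambda=1$, and it tends to $\beta_i$ as $\lambda\to0$. It follows that the set
\[
O_i=\{\pi\in\Sigma:\beta_i>\tfrac12\}=\bigcup_\lambda\{\pi\in\Sigma:\varphi(\lambda,\pi)>\tfrac12\}
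\]
is open in $\Sigma$. It also follows that each $\pi\in O_i$ has a unique $\lambda(\pi)\in(0,1)$ with $\varphi(\lambda(\pi),\pi)=\frac12$. If $\lambda'<\lambda(\pi)<\lambda''$, then the strict inequalities $\varphi(\lambda',\cdot)>\frac12>\varphi(\lambda'',\cdot)$ persist near $\pi$, so $\lambda(\cdot)$ is continuous. Thus $f_i(\pi)=\sigma_{\lambda(\pi),\pi}$ is continuous on $O_i$. By~\eqref{eq:guarantee}, it reaches $R_i$ with probability at least $\frac12$ against the other strategies of $\pi$.

Let $\Phi_i(\pi)=\{f_i(\pi)\}$ for $\pi\in O_i$, and $\Phi_i(\pi)=\Sigma_i$ otherwise. The values of $\Phi_i$ are non-empty and convex. Its graph is closed, because $O_i$ is open and $f_i$ is continuous. By Kakutani's theorem~\cite{Kak41}, there is a $\pi\in\Sigma$ with $\pi_i\in\Phi_i(\pi)$ for all $i$. If $\pi\in O_i$, then $\pi_i=f_i(\pi)$ and $\rho_i\ge\frac12$. Otherwise $\beta_i\le\frac12$. In both cases $\reg_i\le\frac12$.
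\end{proof}

For the lower bound we use another war of attrition. This time a large jury detects the situation in which only one of the two rivals ever quits.

\begin{lemma}\label{lem:quarter}
For every $\eps\in[0,\frac14)$, some game has no memoryless $\eps$-equilibrium. Hence $\eps^*\ge\frac14$.
\end{lemma}

\begin{proof}
The game has Players~1 and~2 and $K$ \emph{jurors}, and all choices are made at the initial state. In each round, Players~1 and~2 choose to quit or to stay, and each juror names one of the two. A fair coin then selects $i\in\{1,2\}$. If Player~$i$ chose to quit, the play \emph{ends by $i$}. Otherwise the round is repeated.

When the play ends by $i$, the jurors who named $i$ in that round receive $1$, and the other jurors receive $0$. Call $j$ \emph{accused} if more than $\frac34K$ jurors named $j$ in the last round. For $\{i,j\}=\{1,2\}$, Player~$i$ is paid as follows.
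\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
 & ends by $i$ & ends by $j$\\
\hline
$j$ is accused & $1$ & $0$\\
$j$ is not accused & $\frac14$ & $1$\\
\hline
\end{tabular}
\end{center}

Given a profile, let $m_j$ be the expected fraction of jurors who name $j$ in a round, and let $\alpha_j$ be the probability that this fraction exceeds $\frac34$. Choose $\eta\in(0,\frac16)$ with $\frac{3-7\eta}{12}>\eps$. The fraction has variance at most $\frac1{4K}$. By Chebyshev's inequality, we can therefore fix $K$ so that, for all profiles,
\[
m_j\ge1-\eps\ \Longrightarrow\ \alpha_j\ge1-\eta,\qquad
m_j\le\max(\tfrac12,3\eps)\ \Longrightarrow\ \alpha_j\le\eta .
\]

Suppose that there is an $\eps$-equilibrium, with quitting probabilities $p_1$ and $p_2$. If $p_1=p_2=0$, then Player~1 receives $0$ and could get at least $\frac14$ by quitting. So $p_1+p_2>0$. The play then ends by $i$ with probability $\mu_i=p_i/(p_1+p_2)$, independently of the names given in the last round.

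\emph{Case 1: $p_j>0=p_i$.} Each juror names $j$ with probability at least $1-\eps$, so $\alpha_j\ge1-\eta$ and $\rho_i\le\eta$. By always quitting, Player~$i$ would end the play with probability at least $\frac12$, and would receive at least $\frac{1-\eta}2$. The regret is at least $\frac{1-3\eta}2>\frac14$, a contradiction.

\emph{Case 2: $p_1,p_2>0$.} We can label the two players $i$ and $j$ so that $\mu_i\ge\frac13$ and $m_j\le\max(\frac12,3\eps)$. Indeed, if both $\mu_1$ and $\mu_2$ exceed $\frac13$, take $j$ with $m_j\le\frac12$. Otherwise take $j$ with $\mu_j\le\frac13$. Naming $j$ then costs a juror $\mu_i-\mu_j\ge\frac13$, so $m_j\le3\eps$. With this labeling, $\alpha_j\le\eta$. If Player~$i$ never quits, the play almost surely ends by $j$, and the gain is
\[
\mu_i\Bigl[(1-\alpha_j)-\Bigl(\alpha_j+\frac{1-\alpha_j}4\Bigr)\Bigr]=\mu_i\,\frac{3-7\alpha_j}4\ge\frac{3-7\eta}{12}>\eps .
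\]
This is again a contradiction.
\end{proof}

\subsection{Hardness below the Threshold}

It remains to show that hardness extends all the way up to $\eps^*$, whatever its value is. We give the option of leaving $\HH_F$ to a group of voters. Their payoffs are arranged so that, in an $\eps$-equilibrium, the probability of leaving is either $0$ or close to $1$.

\begin{lemma}\label{lem:voters}
For fixed rational $\eps\in(0,\eps^*)$, every admissible $F$ is encoded by an unconstrained instance that can be built in polynomial time. The number of players depends only on $\eps$.
\end{lemma}

\begin{proof}
Fix $\eps'>\eps$ and a game $\BB$ that has no memoryless $\eps'$-equilibrium. Fix $K$ with $1-\frac8{3K}\ge\eps/\eps'$. None of these choices depends on $F$. By Theorem~\ref{thm:half}, $\eps<\frac12$.

The players are the two players of $\HH_F$, the players of $\BB$, and $K$ \emph{voters}. These three groups are disjoint. At the initial state, each voter chooses $\act{out}$ or $\act{in}$.
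\begin{itemize}
\item If all choose $\act{in}$, the play enters $\HH_F$. We let each absorbing state of $\HH_F$ that lies in $R_2$ toss a fair coin between two new absorbing states, of which one is in the goal of every voter and the other is in no goal. So each voter receives $\frac12\rho_2(\HH_F)$.
\item Otherwise the voters are paid, and the play enters $\BB$. A voter who chose $\act{in}$ receives $0$. A voter who chose $\act{out}$ receives $1$ if another voter did so too, and $\frac L2+\eps=\frac{1+5\eps}4<1$ if not. To make these payments, we add for each set of voters a state that lies in the goals of exactly those voters and leads to $\BB$.
\end{itemize}
The players of $\HH_F$ and of $\BB$ have goals and influence only in their own part. The part outside $\HH_F$ has a constant number of states and table rows once each player's surplus action names are disregarded, and including them keeps the table polynomial because the number of players is fixed.

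Take an $\eps$-equilibrium $\pi$. Let $o_k$ be the probability that voter $k$ chooses $\act{out}$, and let $\omega=1-\prod_k(1-o_k)$. Put
\[
G=\eps+\tfrac12\bigl(L-\rho_2(\HH_F)\bigr).
\]
Suppose that voter $k$ switches to $\act{out}$. The gain is $G$ on the event that all voters had chosen $\act{in}$, which has probability $1-\omega$. It is $1$ on the event that $k$ had chosen $\act{in}$ and another voter $\act{out}$, which has probability $\omega-o_k$. Therefore
\begin{equation}\label{eq:voter}
(1-\omega)G+\omega-o_k\le\eps .
\end{equation}
Lemma~\ref{lem:key}(1) gives $G\ge\frac54\eps-\frac14\reg_1(\HH_F)$. The regret of Player~1 is $(1-\omega)\,\reg_1(\HH_F)$, and it is at most $\eps$. Hence $(1-\omega)G\ge\eps-\frac54\eps\omega$. Substituting into~\eqref{eq:voter} gives $o_k\ge(1-\frac54\eps)\omega\ge\frac38\omega$ for every $k$. Consequently
\[
1-\omega\le\bigl(1-\tfrac38\omega\bigr)^K\le\frac1{1+\frac38K\omega},
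\]
which rearranges to $\omega\bigl(\frac38K(1-\omega)-1\bigr)\le0$.

If $\omega>0$, this yields $\omega\ge1-\frac8{3K}\ge\eps/\eps'$. Some player of $\BB$ has regret greater than $\eps'$ in $\BB$, and hence greater than $\omega\eps'\ge\eps$ in the whole game. This is impossible, so $\omega=0$. Now $\reg_1(\HH_F)\le\eps$, and~\eqref{eq:voter} says that $\rho_2(\HH_F)\ge L$. Equality holds in Lemma~\ref{lem:key}(1), so $F(x(\pi))=0$.

Conversely, let $x$ be a zero. Let all voters choose $\act{in}$, use $\pi^x$ in $\HH_F$, and use any deterministic profile in $\BB$. Each voter has regret $G=\eps$, and the players of $\BB$ have regret $0$. Players~1 and~2 have regret at most $\eps$ by Lemma~\ref{lem:key}(2).
\end{proof}

Combining Theorem~\ref{thm:half} with Lemmas~\ref{lem:upper}, \ref{lem:quarter} and~\ref{lem:voters}, we obtain the following classification.

\begin{theorem}\label{thm:threshold}
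The existence threshold satisfies $\frac14\le\eps^*\le\frac12$.
\begin{enumerate}
\item For every fixed rational $\eps\in(0,\eps^*)$, it is $\ER$-complete to decide whether a game has a memoryless $\eps$-equilibrium. Hardness holds for a number of players that depends only on $\eps$.
\item For every $\eps>\eps^*$, and for $\eps=\frac12$, every game has a memoryless $\eps$-equilibrium.
\end{enumerate}
\end{theorem}

\section{$\mathbb{Q}$ and Its Extensions}\label{sec:fields}

We now return to the numerical systems of~\cite{RRV26}. Say that a solution is \emph{over} a field $\mathbb{K}\subseteq\mathbb{R}$ if all its probabilities lie in $\mathbb{K}$. By Definition~\ref{def:encoding}, an instance that encodes $F$ has a solution over $\mathbb{K}$ exactly when $F$ has a zero in $\mathbb{K}^n$. Suitable choices of $F$ give the following.

\begin{theorem}\label{thm:fields}
Fix a rational $\eps\in(0,1)$.
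\begin{enumerate}
\item For every real algebraic number $\alpha$, there is an instance that has a solution over a field $\mathbb{K}\subseteq\mathbb{R}$ if and only if $\alpha\in\mathbb{K}$.
\item For every $n$, there is an instance of size polynomial in $n$ that has a solution over $\mathbb{Q}$, and in which every solution uses the probability $2^{-2^{n-1}}$.
\item For every $n$, there is an instance of size polynomial in $n$ that has a solution, but none over a field of degree less than $2^{n-1}$ over $\mathbb{Q}$.
\end{enumerate}
The instances can be taken to be two-player, turn-based and acyclic, with one payoff constraint. If $\eps<\eps^*$, they can instead be taken to be unconstrained concurrent multiplayer games. If $\eps\le\frac1{2400}$, they can be taken to be unconstrained two-player turn-based games.
\end{theorem}

\begin{proof}
In each case we give an admissible polynomial with a single zero, and encode it as in Section~\ref{sec:constrained}, Lemma~\ref{lem:voters} or Lemma~\ref{lem:twofree}.

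(1) Let $P$ be the minimal polynomial of $\alpha$. Choose rationals $a<b$ such that $\alpha$ is the only root of $P$ in $[a,b]$. Take $P(a+(b-a)x_1)^2$ and clear denominators. Its only zero is $(\alpha-a)/(b-a)$, which lies in $\mathbb{K}$ exactly when $\alpha$ does.

(2) Take $(2x_1-1)^2+\sum_{k<n}(x_{k+1}-x_k^2)^2$. Its only zero is rational and has $x_n=2^{-2^{n-1}}$.

(3) Take $(2x_1-1)^2+\sum_{k<n}(x_{k+1}^2-x_k)^2$. At its only zero, $1/x_n$ is a root of $X^{2^{n-1}}-2$, which is irreducible by Eisenstein's criterion.
\end{proof}

For example, let $\alpha$ be the real root of $X^5-X-1$, which is not expressible by radicals. Part~(1) then gives a constrained two-player instance that has a solution for $\eps=0.99$, but none over any radical extension of $\mathbb{Q}$.

\section{Discussion}\label{sec:discussion}

The NP algorithms of~\cite{RRV26} take as input a bit bound in unary and, for field extensions, an explicit basis. Theorem~\ref{thm:fields} shows that both may have to be exponentially large before a solution appears, even for constant $\eps$, and that no radical extension need be large enough. Theorem~\ref{thm:main} shows that another kind of certificate would not help: the problem over $\mathbb{R}$ is in NP if and only if $\mathrm{NP}=\ER$.

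These statements concern the problem as it is defined in~\cite{RRV26}, where the bound $\eps$ and the payoff intervals must be met exactly. In our reductions, the regret of Player~1 in a solution is exactly $\eps$, and we prove no gap between positive and negative instances. We therefore make no hardness claim for the promise problem of~\cite{ABCT25}. The lesson is that tolerance on the part of the players does not remove the algebraic difficulty, as long as the question asked about that tolerance is exact.

\section{Conclusion}\label{sec:conc}

We have strengthened the $\ER$ upper bound of~\cite{RRV26} for memoryless $\eps$-equilibria to a completeness theorem. It holds for every fixed rational $\eps\in(0,1)$ and for two-player turn-based acyclic games with one payoff constraint. Without constraints, the problem is $\ER$-complete for positive rational $\eps$ below the existence threshold $\eps^*$ and trivial above it.

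Some questions remain. The main one is the value of $\eps^*$ within $[\frac14,\frac12]$ and, if it is smaller than $\frac12$, the status of the problem at $\eps^*$ itself. One can also ask for the corresponding thresholds for turn-based games and for a fixed number of players. We have not optimized the constant $\frac1{2400}$ in the two-player turn-based case.

\end{document}
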